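\documentclass[onefignum,onetabnum]{siamart251216}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{remark}{Remark}
\DeclareMathOperator{\od}{od}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\headers{The Cost of Orthogonal Blocks}{}
\title{The Cost of Orthogonal Blocks in Group-and-Shuffle Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns orthogonal matrices that are products of $m$ block-diagonal factors separated by permutations. Aliev and Rakhuba proved that for $m=3$ the blocks can always be chosen orthogonal, and found a $6\times6$ counterexample for $m=4$. We ask how many factors are needed once the blocks are required to be orthogonal, and show that this number is unbounded already for $m=4$. We construct a four-factor orthogonal matrix with $d\times d$ blocks that needs $\Omega(\sqrt{d/\log b})$ orthogonal factors with blocks of size at most $b$. The bound holds for all permutations, with any number of extra coordinates, and for approximate factorizations. It is attained for $d\le b\le 2^d$. In the same model, replacing $m\ge4$ factors with $b\times b$ blocks by orthogonal ones takes $b^{\Theta(m)}$ factors in the worst case. We also extend the three-factor theorem to a family of architectures of arbitrary depth, which includes butterfly and Bene\v{s} networks.
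\end{abstract}

\section{Introduction}
Products of block-diagonal matrices and permutations describe many fast linear transforms. They are also used as compressed layers of neural networks \cite{Dao20,Dao22} and as orthogonal adapters for fine-tuning \cite{Liu24,GS}. In the latter application, orthogonality of the product is enforced by making every block orthogonal. It is therefore important to know what this restriction costs.

We work with the \emph{Group-and-Shuffle} ($\mathcal{GS}$) family of \cite{GS}, in the notation of \cite{AR}.

\begin{definition}
Fix $N\times N$ permutation matrices $P_1,\dots,P_{m-1}$ and, for each of $m$ factors, the sizes of its square diagonal blocks. The class $\mathcal A_m=\mathcal A_m(P_{m-1},\dots,P_1)$ consists of the real matrices
\[
B_mP_{m-1}B_{m-1}\cdots P_1B_1,
\]
where each $B_j$ is block diagonal with the prescribed sizes. Its subset with orthogonal blocks is denoted by $\mathcal A_m^{\mathrm{orth}}$.
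\end{definition}

The identity $\mathcal A_m\cap\mathrm O(N)=\mathcal A_m^{\mathrm{orth}}$ was proved for $m=2$ in \cite[Theorem~1]{GS}, and for $m=3$ by Aliev and Rakhuba \cite[Appendix~A]{AR}. The latter authors also showed that it fails for one architecture with $m=4$ and $N=6$ \cite[Appendix~C]{AR}. Their example leaves open whether a few more factors, or better permutations, always repair the failure. To measure the loss we use the following quantity.

\begin{definition}\label{def:od}
The \emph{orthogonal depth} $\od_b(Q)$ is the least $\ell$ such that $Q$ is a submatrix of an element of some class $\mathcal A_\ell^{\mathrm{orth}}$ with blocks of size at most $b$. The order of that class and its permutations are arbitrary, and the rows and columns of the submatrix may be listed in any order. The \emph{overhead} $\omega(m,b)$ is the supremum of $\od_b(Q)$ over all $N$, all classes $\mathcal A_m$ with blocks of size at most $b$, and all $Q\in\mathcal A_m\cap\mathrm O(N)$.
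\end{definition}

A lower bound on $\od_b(Q)$ applies in particular to factorizations of $Q$ itself. We allow unequal blocks within a factor. This does not affect $\od_b$, since extra coordinates can pad every block to size $b$, and all our counterexamples have equal blocks. The theorems of \cite{GS,AR} give $\omega(m,b)\le m$ for $m\le3$.

\paragraph{1.1. Contributions}
We prove the following results.
\begin{enumerate}
\item For every $d\ge2$ there is an explicit $Q_d\in\mathcal A_4\cap\mathrm O(N)$, with $d\times d$ blocks and $N=d2^d$, such that for all $b\ge2$
\[
\od_b(Q_d)\ge\frac14\sqrt{\frac d{\ln b}}-1 .
\]
The bound is stable under perturbations of small constant norm, and is sharp up to a constant for $4\le d\le b\le2^d$ (Theorem~\ref{thm:four}). Thus no fixed number of orthogonal factors can replace four general ones, even with blocks of size $N^{o(1)}$.
\item For all $m\ge4$ and $b\ge2$,
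\[
\frac{b^{\lfloor(m+2)/6\rfloor/2}}{4\sqrt{\ln b}}-1\le\omega(m,b)\le8(m+1)\,b^{m/2}
\]
(Theorem~\ref{thm:overhead}). The overhead is therefore exponential in $m$, already for $2\times2$ blocks.
\item Both lower bounds follow from an inequality that limits the correlation of any orthogonal $\mathcal{GS}$ matrix with the signed adjacency matrix of the hypercube (Theorem~\ref{thm:corr}).
\item We give an identity for all $m$ whose case $m=3$ is the theorem of \cite{AR}. It shows that butterfly and Bene\v{s} architectures of any depth lose nothing when their blocks are made orthogonal (Proposition~\ref{prop:peel} and Corollary~\ref{cor:butterfly}).
\end{enumerate}

\paragraph{1.2. Structure of the paper}
Section~\ref{sec:suff} fixes notation and treats architectures for which orthogonal blocks suffice. Section~\ref{sec:four} constructs $Q_d$, and Section~\ref{sec:lower} proves the correlation inequality and the four-factor separation. Section~\ref{sec:overhead} deals with an arbitrary number of factors. The appendix contains the orthogonal factorization of $Q_d$ that matches the lower bound.

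\paragraph{Related Work}
The closest results are those of \cite{GS,AR} quoted above. Ailon's matrix entropy \cite{Ailon13} gives an $\Omega(N\log N)$ bound on the number of plane rotations in a Fourier transform. His recent paper \cite{Ailon26} develops a spectral method for a related problem. It also describes work of OpenAI that computes Fourier transforms with fewer unrestricted gates, which separates the two models in operation count. Our question concerns depth, where the entropy bound gives no separation: a row of a matrix in $\mathcal A_m\cap\mathrm O(N)$ has entropy at most $m\log b$, and $m$ orthogonal factors can produce that much. Aaronson and Ambainis \cite[Section~3.1]{AA} ask a related question about local unitaries on graphs. They restrict the location of the blocks instead of their size, and we do not settle their question. We know of no earlier proof that $\omega(4,b)$ is unbounded, or that $\omega(m,2)$ is superlinear.

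Several of our tools come from other areas. The signed hypercube matrix is the one used by Huang \cite{Huang}. Lemma~\ref{lem:plane} is the two-dimensional reduction behind oblivious amplitude amplification and singular value transformation \cite{BCCKS,GSLW}. The upper bounds adapt these methods, together with \cite{BC,CW}. Non-unitary steps are known to accelerate quantum search \cite{BBJ}; here we need the further property that their product is exactly orthogonal on the whole space. The lower bound was guided by the quasi-linear maps of Enflo, Lindenstrauss and Pisier \cite{ELP}, and by the use of anticommuting test matrices in operator space theory \cite{Paulsen}.

\section{Conditions for the Sufficiency of Orthogonal Blocks}\label{sec:suff}

It is convenient to move the permutations into the block patterns. For a partition $\pi$ of $\{1,\dots,N\}$, let $\mathcal G_\pi$ be the group of invertible matrices whose $(i,j)$ entry vanishes whenever $i$ and $j$ lie in different classes. Put $\mathcal K_\pi=\mathcal G_\pi\cap\mathrm O(N)$. An element of $\mathcal G_\pi$ is a \emph{layer of width $b$} if all classes of $\pi$ have at most $b$ elements.

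With $\Pi_1=I$ and $\Pi_j=P_{j-1}\cdots P_1$, we have
\[
B_mP_{m-1}\cdots P_1B_1=\Pi_m\,(\Pi_m^\top B_m\Pi_m)\cdots(\Pi_1^\top B_1\Pi_1).
\]
Hence, up to permutations of rows and columns, invertible $\mathcal{GS}$ matrices with $m$ factors are the same as products of $m$ layers. Conjugation by a permutation preserves the width of a layer. In estimates of $\od_b$ we may therefore insert permutations, as well as diagonal sign matrices, at no cost.

We write $\pi\wedge\rho$ for the common refinement of two partitions. The next proof is the triangularization argument of \cite[Appendix~A]{AR}, with the diagonal blocks of the triangular factors retained.

\begin{proposition}\label{prop:peel}
Let $m\ge3$, and suppose that $\pi_2,\dots,\pi_{m-1}$ all refine $\rho$. Then
\[
(\mathcal G_{\pi_m}\cdots\mathcal G_{\pi_1})\cap\mathrm O(N)
=\mathcal K_{\pi_m}\Bigl[\bigl(\mathcal G_{\pi_m\wedge\rho}\,\mathcal G_{\pi_{m-1}}\cdots\mathcal G_{\pi_2}\,\mathcal G_{\pi_1\wedge\rho}\bigr)\cap\mathrm O(N)\Bigr]\mathcal K_{\pi_1}.
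\]
\end{proposition}

\begin{proof}
The right side is contained in the left. For the converse, number the coordinates so that the classes of $\rho$ are intervals. Let $Q=g_mCg_1$ be orthogonal, where $g_j\in\mathcal G_{\pi_j}$ and $C=g_{m-1}\cdots g_2\in\mathcal G_\rho$. Gram--Schmidt within each class gives $g_m=U_mR_m$ and $g_1=R_1U_1$, with $U_j\in\mathcal K_{\pi_j}$ and upper triangular $R_j\in\mathcal G_{\pi_j}$.

The matrix $R_mCR_1=U_m^\top QU_1^\top$ is orthogonal and block upper triangular with respect to $\rho$, so it is block diagonal. It therefore equals $R_m'CR_1'$, where $R_j'$ is the block-diagonal part of $R_j$ with respect to $\rho$. Finally, $R_j'\in\mathcal G_{\pi_j\wedge\rho}$.
\end{proof}

For $m=3$ and $\rho=\pi_2$ the bracket is $\mathcal K_{\pi_2}$, and we recover the theorem of \cite{AR}. For larger $m$ the identity can be iterated. Index the coordinates by a grid $\{1,\dots,b_1\}\times\dots\times\{1,\dots,b_k\}$, and let $\pi^{(i)}$ be its partition into lines of direction $i$. A word $(i_m,\dots,i_1)$ then specifies the architecture $\pi_j=\pi^{(i_j)}$.

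\begin{corollary}\label{cor:butterfly}
Suppose that a word can be shortened to at most three letters by repeatedly deleting an end letter that does not occur in the interior of the current word. Then $\mathcal A_m\cap\mathrm O(N)=\mathcal A_m^{\mathrm{orth}}$ for its architecture. This applies to the butterfly word $(k,\dots,1)$ and to the Bene\v{s} word $(1,2,\dots,k,\dots,2,1)$, which describes the class $\mathcal{BB}^*$ of \cite{Dao20}.
\end{corollary}

\begin{proof}
We use induction on $m$, the cases $m\le3$ being known. By transposition, assume that the deleted letter is $i_m$. Let $\rho$ be the partition into subgrids in which only the directions $i_2,\dots,i_{m-1}$ vary. Then $\mathcal G_{\pi_m\wedge\rho}$ consists of diagonal matrices and is absorbed by $\mathcal G_{\pi_{m-1}}$. The bracket in Proposition~\ref{prop:peel} thus lies in $(\mathcal G_{\pi_{m-1}}\cdots\mathcal G_{\pi_1})\cap\mathrm O(N)$, which equals $\mathcal K_{\pi_{m-1}}\cdots\mathcal K_{\pi_1}$ by induction.
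\end{proof}

\section{Orthogonal Matrices with Four Invertible Factors}\label{sec:four}

We now turn to architectures for which the identity fails. We begin with an orthogonal matrix that contains a small multiple of a target matrix. Diagonal scalings then enlarge this multiple while keeping the whole product orthogonal.

\subsection{The Signed Hypercube}
Let $X=\{\pm1\}^d$ and $n=2^d$, and index the standard basis of $\mathbb R^n$ by $X$. Write $x^{(i)}$ for the point $x$ with its $i$th coordinate negated. Define
\[
\gamma_ie_x=x_1\cdots x_{i-1}\,e_{x^{(i)}},\qquad Z_ie_x=x_ie_x,\qquad S=\frac1{\sqrt d}\sum_{i=1}^d\gamma_i .
\]
The $\gamma_i$ are symmetric signed permutation matrices, and
\begin{equation}\label{eq:rel}
\gamma_i^2=I,\quad Z_i\gamma_i=-\gamma_iZ_i,\quad
\gamma_i\gamma_j=-\gamma_j\gamma_i,\quad Z_i\gamma_j=\gamma_jZ_i\qquad(i\ne j).
\end{equation}
In particular, $S$ is symmetric and $S^2=I$.

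\subsection{Reduction to Two Dimensions}
A \emph{selector} is a matrix formed by distinct columns of an identity matrix. Let $W\in\mathrm O(N)$, and let $E$ be an $N\times n$ selector such that
\[
E^\top WE=sA,\qquad A\in\mathrm O(n),\quad 0<s<1.
\]
In the next two lemmas $n$ is arbitrary. Put $c=\sqrt{1-s^2}$ and
\[
D(\lambda)=I+(\lambda-1)EE^\top,\qquad
\Lambda(\lambda)=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad
R=\begin{pmatrix}s&c\\c&-s\end{pmatrix}.
\]
The matrix $D(\lambda)$ is diagonal, and $R^2=I$. We also need the $N\times2n$ matrices
\[
L=\bigl[\,E,\ \ c^{-1}(W^\top EA-sE)\,\bigr],\qquad L'=\bigl[\,EA,\ \ c^{-1}(WE-sEA)\,\bigr].
\]

\begin{lemma}[cf.\ \cite{BCCKS,GSLW}]\label{lem:plane}
Let $r$ be odd and $M=\Lambda(\lambda_r)R\,\Lambda(\lambda_{r-1})\cdots R\,\Lambda(\lambda_0)$. The product
\[
Q=D(\lambda_r)\,W\,D(\lambda_{r-1})\,W^\top\cdots W^\top D(\lambda_1)\,W\,D(\lambda_0),
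\]
in which $W$ and $W^\top$ alternate, satisfies
\begin{equation}\label{eq:plane}
Q=L'(M\otimes I_n)L^\top+W(I-LL^\top).
\end{equation}
Moreover, $E^\top QE=M_{11}A$, and $Q$ is orthogonal whenever $M$ is.
\end{lemma}

\begin{proof}
Direct multiplication gives $L^\top L=I$ and $WL=L'(R\otimes I_n)$. Hence $L'$ also has orthonormal columns, and $W^\top L'=L(R\otimes I_n)$. In both $L$ and $L'$, the first $n$ columns span the range of $E$. Therefore
\[
D(\lambda)L=L(\Lambda(\lambda)\otimes I_n),\qquad D(\lambda)L'=L'(\Lambda(\lambda)\otimes I_n),
\]
and we obtain $QL=L'(M\otimes I_n)$.

The matrix $W$ maps the orthogonal complement of the range of $L$ onto that of $L'$, and $D(\lambda)$ is the identity on both complements. So $Q$ agrees with $W$ on the first complement. This proves \eqref{eq:plane} and the claim about orthogonality. The formula for $E^\top QE$ follows from $E^\top L=[I,0]$ and $E^\top L'=[A,0]$.
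\end{proof}

If the scalings are signs, then $|M_{11}|\le rs$, so a constant value requires $r$ of order $1/s$. With general scalings, $r=3$ is enough.

\begin{lemma}\label{lem:scal}
For every $\tau\in[s,1)$ there are $\alpha,\lambda>0$ such that
\[
\Lambda(\alpha^{-1})\,R\,\Lambda(\lambda^{-1})\,R\,\Lambda(\lambda)\,R\,\Lambda(\alpha)
=\begin{pmatrix}\tau&\sqrt{1-\tau^2}\\ \sqrt{1-\tau^2}&-\tau\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
For $\lambda\ge1$, put $\kappa=\lambda+\lambda^{-1}-2\in[0,\lambda)$. Multiplying out, we find
\[
K:=R\,\Lambda(\lambda^{-1})\,R\,\Lambda(\lambda)\,R=
\begin{pmatrix}s(1+c^2\kappa)&c(\lambda-s^2\kappa)\\ c(\lambda^{-1}-s^2\kappa)&-s(1+c^2\kappa)\end{pmatrix}.
\]
As $\kappa$ takes every value in $[0,\infty)$, we can choose $\lambda$ with $s(1+c^2\kappa)=\tau$. Since $\det K=-1$, we have $K_{12}K_{21}=1-\tau^2$. Also $K_{12}>0$. Take $\alpha=K_{12}/\sqrt{1-\tau^2}$.
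\end{proof}

\subsection{The Construction}
Let $d\ge2$, $n=2^d$ and $N=nd$. Choose $H\in\mathrm O(d)$ with first column $d^{-1/2}(1,\dots,1)^\top$. On $\mathbb R^n\otimes\mathbb R^d$, set
\[
\mathsf H=I_n\otimes H,\qquad \Sigma=\sum_{i=1}^d\gamma_i\otimes e_ie_i^\top,\qquad
W=\mathsf H^\top\Sigma\,\mathsf H,\qquad E=I_n\otimes e_1 .
\]
Then $W$ is symmetric and orthogonal, and $E^\top WE=d^{-1}\sum_i\gamma_i=sS$ with $s=d^{-1/2}$. Take $\alpha$ and $\lambda$ from Lemma~\ref{lem:scal} for $\tau=1/\sqrt2$, and define
\begin{equation}\label{eq:Q}
Q_d=D(\alpha^{-1})\,W\,D(\lambda^{-1})\,W\,D(\lambda)\,W\,D(\alpha).
\end{equation}
Write the signed permutation $\Sigma$ as $JP$, where $J$ is a diagonal sign matrix and $P$ is a permutation matrix.

\begin{proposition}\label{prop:Q}
The matrix $Q_d$ is orthogonal, satisfies $E^\top Q_dE=S/\sqrt2$, and belongs to $\mathcal A_4(P,P,P)$ with all blocks of size $d\times d$. If $d=b^t$, then $H$ can be chosen so that $Q_d$, after permuting its rows and columns, belongs to a class $\mathcal A_{6t-2}$ with all blocks of size $b\times b$.
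\end{proposition}

\begin{proof}
The first two claims follow from Lemmas~\ref{lem:plane} and~\ref{lem:scal}. Regrouping \eqref{eq:Q} gives
\[
Q_d=\bigl[D(\alpha^{-1})\mathsf H^\top J\bigr]\,P\,\bigl[\mathsf HD(\lambda^{-1})\mathsf H^\top J\bigr]\,P\,\bigl[\mathsf HD(\lambda)\mathsf H^\top J\bigr]\,P\,\bigl[\mathsf HD(\alpha)\bigr].
\]
Each bracket is block diagonal with $n$ blocks of size $d$.

For $d=b^t$, take $H=H_0^{\otimes t}$, where $H_0\in\mathrm O(b)$ has a constant positive first column. Then $\mathsf H$ is a product of $t$ layers with $b\times b$ blocks. Diagonal matrices can be absorbed by a neighbouring layer, so each outer bracket takes $t$ layers. In an inner bracket, the two layers adjacent to $D(\lambda^{\pm1})$ have the same partition and merge, which leaves $2t-1$ layers. The total is $6t-2$.
\end{proof}

\section{A Lower Bound for Orthogonal Factors}\label{sec:lower}

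The permutations of a competing factorization need not respect the hypercube, so an intermediate coordinate has no given position in $X$. We assign it a position statistically, from a noisy label attached to the inputs and outputs. A block of size $b$ changes this position by $O(\sqrt{\ln b})$ in the mean square. Anticommuting matrices then turn these positions into a scalar potential. For the matrix $S$, the potential must change by $\sqrt d$.

\subsection{Conditional Means}
For $p\colon X\to[0,\infty)$, write $|p|=\sum_yp(y)$. Define $\mu_p\colon X\to\mathbb R^d$ by
\[
\mu_p(y)_i=\frac{\sum_{z:\,z_{<i}=y_{<i}}z_i\,p(z)}{\sum_{z:\,z_{<i}=y_{<i}}p(z)},\qquad y_{<i}=(y_1,\dots,y_{i-1}),
\]
with $0/0=0$. This is the conditional mean of the $i$th coordinate given the preceding ones. It does not change when $p$ is multiplied by a positive constant.

\begin{lemma}\label{lem:drift}
If $0\le p\le q$ pointwise, then
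\[
\sum_{y\in X}p(y)\,\|\mu_p(y)-\mu_q(y)\|^2\le2|p|\ln\frac{|q|}{|p|},
\]
where the right side is zero for $p=0$.
\end{lemma}

\begin{proof}
Assume $p\ne0$, and let $\hat p=p/|p|$ and $\hat q=q/|q|$. Since $\hat p\le(|q|/|p|)\hat q$, the relative entropy $\KL(\hat p\|\hat q)$ is at most $\ln(|q|/|p|)$. By the chain rule \cite[Theorem~2.5.3]{CT}, it equals the sum over $i$ of the $\hat p$-expected relative entropies between the two conditional laws of $y_i$ given $y_{<i}$. By Pinsker's inequality \cite[Lemma~11.6.1]{CT}, two laws on $\{\pm1\}$ with means $a$ and $a'$ have relative entropy at least $(a-a')^2/2$. Summing over $i$ and multiplying by $2|p|$ gives the result.
\end{proof}

\subsection{Correlation with the Signed Hypercube}

\begin{theorem}\label{thm:corr}
Let $U=U_\ell\cdots U_1$ be a matrix of arbitrary order $N'$, where $U_j$ is an orthogonal layer of width $b_j$. Every $n\times n$ submatrix $T$ of $U$, with rows and columns in any order, satisfies
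\[
\frac1n\,|\tr(ST)|\le\sqrt{\frac8d}\,\Bigl(\sqrt{\ln2}+\sum_{j=1}^\ell\sqrt{\ln b_j}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $T=F^\top UE$, where $E$ and $F$ are now $N'\times n$ selectors.

\emph{Step 1: the potential.} Let $\Gamma_i=\gamma_iZ_i$. By \eqref{eq:rel}, these matrices are orthogonal, skew-symmetric and pairwise anticommuting. For $\beta\in\mathbb R^d$, the matrix $\Gamma(\beta)=\sum_i\beta_i\Gamma_i$ therefore satisfies
\begin{equation}\label{eq:cliff}
\Gamma(\beta)\Gamma(\beta)^\top=\|\beta\|^2I .
\end{equation}
Put $\eta=1/\sqrt2$. For $x,y\in X$, define
\[
\nu_x(y)=\prod_{i=1}^d\frac{1+\eta x_iy_i}2,\qquad
\Theta_y=\operatorname{diag}\Bigl(\sqrt{\nu_x(y)/n}\Bigr)_{x\in X}.
\]
Each $\nu_x$ is a product probability distribution on $X$ with mean $\eta x$. In particular, $\sum_y\|\Theta_y\|_F^2=1$.

For $0\le j\le\ell$, consider the $N'\times n$ matrices
\[
V_{j,y}=U_j\cdots U_1\,E\,\Theta_y,\qquad V'_{j,y}=U_j\cdots U_1\,U^\top F\,\Theta_y .
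\]
Thus $V_{0,y}=E\Theta_y$ and $V'_{\ell,y}=F\Theta_y$. Denote the rows of $V_{j,y}$ and $V'_{j,y}$ with index $w$ by $v_j(w,y)$ and $v'_j(w,y)$, and set
\[
p_j(w,y)=\|v_j(w,y)\|^2,\qquad p'_j(w,y)=\|v'_j(w,y)\|^2,\qquad q_j=\tfrac12(p_j+p'_j).
\]
By orthogonality, all three are probability distributions on the pairs $(w,y)$.

For a function $\beta(w,y)$ with values in $\mathbb R^d$, define
\[
\Phi_j(\beta)=\sum_{w,y}v_j(w,y)\,\Gamma\bigl(\beta(w,y)\bigr)\,v'_j(w,y)^\top .
\]
This is linear in $\beta$. By \eqref{eq:cliff}, each term has absolute value at most $\sqrt{p_jp'_j}\,\|\beta\|$. The Cauchy--Schwarz inequality, together with $\sqrt{p_jp_j'}\le q_j$, gives
\begin{equation}\label{eq:cs}
|\Phi_j(\beta)|^2\le\sum_{w,y}\sigma(w,y)\,\|\beta(w,y)\|^2\qquad\text{for each }\sigma\in\{p_j,\,p'_j,\,q_j\}.
\end{equation}
We follow the values $\Phi_j(\beta_j)$, where $\beta_j(w,\cdot)=\mu_{q_j(w,\cdot)}$.

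\emph{Step 2: one layer.} Fix $j\ge1$ and a class $C$ of the partition of $U_j$. For each $y$, the rows indexed by $C$ in $V_{j,y}$ and $V'_{j,y}$ arise from those in $V_{j-1,y}$ and $V'_{j-1,y}$ by left multiplication with the same orthogonal block. This has two consequences. First,
\[
q^C(y):=\sum_{w\in C}q_j(w,y)=\sum_{w\in C}q_{j-1}(w,y).
\]
Second, $\sum_{w\in C}v_j(w,y)\,G\,v'_j(w,y)^\top$ is unchanged when $j$ is replaced by $j-1$, for any $n\times n$ matrix $G$. Hence the function defined by $\bar\beta(w,\cdot)=\mu_{q^C}$ for $w\in C$ satisfies
\[
\Phi_j(\bar\beta)=\Phi_{j-1}(\bar\beta).
\]

Let $k\in\{j-1,j\}$. We apply \eqref{eq:cs} with $\sigma=q_k$, and then Lemma~\ref{lem:drift} to each pair $q_k(w,\cdot)\le q^C$. This gives
\[
|\Phi_k(\beta_k-\bar\beta)|^2
\le2\sum_C\sum_{w\in C}|q_k(w,\cdot)|\,\ln\frac{|q^C|}{|q_k(w,\cdot)|}
\le2\sum_C|q^C|\ln b_j=2\ln b_j .
\]
The second inequality holds because a distribution on at most $b_j$ points has entropy at most $\ln b_j$. Consequently,
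\begin{equation}\label{eq:step}
|\Phi_j(\beta_j)-\Phi_{j-1}(\beta_{j-1})|\le2\sqrt{2\ln b_j}.
\end{equation}

\emph{Step 3: the endpoints.} Define $\beta^{\mathrm{in}}(w,\cdot)=\mu_{p_0(w,\cdot)}$ and $\beta^{\mathrm{out}}(w,\cdot)=\mu_{p'_\ell(w,\cdot)}$. We apply \eqref{eq:cs} with $\sigma=p_0$, Lemma~\ref{lem:drift} to $p_0(w,\cdot)\le2q_0(w,\cdot)$, and Jensen's inequality. The same argument with $p'_\ell$ treats the other end, and we obtain
\begin{equation}\label{eq:ends}
\begin{aligned}
|\Phi_0(\beta^{\mathrm{in}}-\beta_0)|^2&\le2\sum_w|p_0(w,\cdot)|\,\ln\frac{2|q_0(w,\cdot)|}{|p_0(w,\cdot)|}\le2\ln2,\\
|\Phi_\ell(\beta^{\mathrm{out}}-\beta_\ell)|^2&\le2\ln2 .
\end{aligned}
\end{equation}

If $Ee_x=e_w$, then $p_0(w,\cdot)=\nu_x/n$, so $\beta^{\mathrm{in}}(w,y)=\eta x$ for all $y$. All other rows of $V_{0,y}$ vanish. Likewise, $\beta^{\mathrm{out}}(w,y)=\eta x$ if $Fe_x=e_w$, and all other rows of $V'_{\ell,y}$ vanish. Therefore
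\begin{align*}
\Phi_0(\beta^{\mathrm{in}})&=\eta\sum_{i,y}\tr\bigl(EZ_i\Theta_y\Gamma_i\Theta_yF^\top U\bigr)=\eta\sum_{i,y}\tr\bigl(TZ_i\,\Theta_y\Gamma_i\Theta_y\bigr),\\
\Phi_\ell(\beta^{\mathrm{out}})&=\eta\sum_{i,y}\tr\bigl(UE\Theta_y\Gamma_i\Theta_yZ_iF^\top\bigr)=\eta\sum_{i,y}\tr\bigl(T\,\Theta_y\Gamma_i\Theta_y\,Z_i\bigr).
\end{align*}
The nonzero entries of $\Gamma_i$ lie at the positions $(x^{(i)},x)$, and
\[
\sum_y\sqrt{\nu_x(y)\,\nu_{x^{(i)}}(y)}=\sqrt{1-\eta^2}.
\]
Thus $\sum_y\Theta_y\Gamma_i\Theta_y=n^{-1}\sqrt{1-\eta^2}\;\Gamma_i$. Since $\eta\sqrt{1-\eta^2}=1/2$ and $\Gamma_iZ_i-Z_i\Gamma_i=2\gamma_i$, we conclude that
\[
\Phi_\ell(\beta^{\mathrm{out}})-\Phi_0(\beta^{\mathrm{in}})=\frac1n\sum_i\tr(T\gamma_i)=\frac{\sqrt d}n\tr(ST).
\]
By \eqref{eq:step} and \eqref{eq:ends}, the left side has absolute value at most $2\sqrt{2\ln2}+2\sum_j\sqrt{2\ln b_j}$.
\end{proof}

\begin{remark}
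With conjugate transposes in place of transposes, the proof applies to unitary layers. Complex blocks therefore do not avoid the lower bounds below.
\end{remark}

\subsection{The Four-Factor Separation}

\begin{theorem}\label{thm:four}
Let $d,b\ge2$, and let $Q_d\in\mathcal A_4\cap\mathrm O(d2^d)$ be the matrix \eqref{eq:Q}. Every matrix $\widetilde Q$ with $\|\widetilde Q-Q_d\|_2\le\varepsilon$ satisfies
\[
\od_b(\widetilde Q)\ge\frac{1-\sqrt2\,\varepsilon}4\sqrt{\frac d{\ln b}}-1 .
\]
Conversely, $\od_b(Q_d)\le304\sqrt{d/\ln b}$ whenever $4\le d\le b\le2^d$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:Q}, $\widetilde Q$ has a submatrix $T$ with $\|T-S/\sqrt2\|_2\le\varepsilon$. Hence $n^{-1}\tr(ST)\ge1/\sqrt2-\varepsilon$. If $\widetilde Q$ is a submatrix of a product of $\ell$ orthogonal layers of width $b$, then Theorem~\ref{thm:corr} gives
\[
\frac1{\sqrt2}-\varepsilon\le(\ell+1)\sqrt{\frac{8\ln b}d},
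\]
which is the lower bound. The upper bound is proved in Appendix~\ref{app:match}.
\end{proof}

In particular, $Q_d$ belongs to no class $\mathcal A_\ell^{\mathrm{orth}}$ with $d\times d$ blocks and $\ell<\frac14\sqrt{d/\ln d}-1$, whatever its permutations.

\section{The Overhead for an Arbitrary Number of Factors}\label{sec:overhead}

It remains to bound $\omega(m,b)$ from above. We use the following standard form of amplitude amplification.

\begin{lemma}[cf.\ \cite{BCCKS,GSLW}]\label{lem:amp}
For every $a\ge1$ there is $s\in(0,1/a]$ with the following property: if $A$ is orthogonal and $sA$ is a submatrix of a product of $k\ge1$ orthogonal layers of width $b$, then $\od_b(A)\le4ak$.
\end{lemma}

\begin{proof}
Let $r$ be the least odd integer with $r\ge\pi a/2$, so that $3\le r\le4a$. Put $\theta=\pi/(2r)$ and $s=\sin\theta\le1/a$. After permuting the rows of the given product, we obtain a matrix $W$ with $E^\top WE=sA$.

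Apply Lemma~\ref{lem:plane} with $\lambda_0=1$ and $\lambda_1=\dots=\lambda_r=-1$. The matrix $\Lambda(-1)R$ is the rotation by $\pi/2+\theta$. Hence $M$ is the rotation by $(r+1)\pi/2$, that is, $M=\pm I$. The resulting product has $rk$ layers and contains $\pm A$, and the sign can be absorbed by a layer.
\end{proof}

The encoding in the next proof is of the type used for sparse matrices in \cite{BC}.

\begin{proposition}\label{prop:sparse}
Let $b\ge2$. If $Q\in\mathrm O(N)$ has at most $\Delta$ nonzero entries in each row and column, then $\od_b(Q)\le8\sqrt\Delta\,\lceil\log_b(\Delta+1)\rceil$.
\end{proposition}

\begin{proof}
Take $s$ from Lemma~\ref{lem:amp} for $a=\sqrt\Delta$. Every row and column of $Q$ has $\ell_1$ norm at most $\sqrt\Delta\le1/s$. Introduce a coordinate $(i,j)$ for each nonzero entry $Q_{ij}$, and further coordinates $(0,j)$ and $(i,0)$ for $1\le i,j\le N$. The unit vectors
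\begin{align*}
u_j&=\sum_i\sqrt{s|Q_{ij}|}\;e_{ij}+\Bigl(1-s\sum_i|Q_{ij}|\Bigr)^{1/2}e_{0j},\\
v_i&=\sum_j\operatorname{sign}(Q_{ij})\sqrt{s|Q_{ij}|}\;e_{ij}+\Bigl(1-s\sum_j|Q_{ij}|\Bigr)^{1/2}e_{i0}
\end{align*}
satisfy $v_i^\top u_j=sQ_{ij}$. The $u_j$ have disjoint supports of size at most $\Delta+1$, and so do the $v_i$.

One orthogonal layer of width $b$ can reduce a support of size $z$ to size at most $\lceil z/b\rceil$: split it into groups of at most $b$ coordinates, and map the vector in each group onto one axis. With $h=\lceil\log_b(\Delta+1)\rceil$, some product $U'$ of $h$ layers therefore sends the $u_j$ to distinct coordinate vectors. Another such product $U''$ does the same for the $v_i$. Then $U''U'^\top$ has $2h$ layers and contains $sQ$ as a submatrix. Lemma~\ref{lem:amp} completes the proof.
\end{proof}

\begin{theorem}\label{thm:overhead}
Let $b\ge2$. For $m\le3$ we have $\omega(m,b)\le m$. For $m\ge4$ and $t=\lfloor(m+2)/6\rfloor$,
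\[
\frac{b^{t/2}}{4\sqrt{\ln b}}-1\le\omega(m,b)\le8(m+1)\,b^{m/2}.
\]
In particular, $\omega(m,b)=b^{\Theta(m)}$ as $b^m\to\infty$ with $m\ge4$.
\end{theorem}

\begin{proof}
The first statement is the result of \cite{GS,AR}. A product of $m$ layers of width $b$ has at most $b^m$ nonzero entries in each row and column, so Proposition~\ref{prop:sparse} gives the upper bound.

For the lower bound, take $d=b^t$. By Proposition~\ref{prop:Q}, the matrix $Q_d$ has, up to row and column permutations, a factorization with $6t-2\le m$ factors and $b\times b$ blocks. We add identity factors to reach $m$ and apply Theorem~\ref{thm:four} with $\varepsilon=0$. The last assertion follows from $t\ge m/9$ and $\ln b\le\sqrt b$.
\end{proof}

\section{Conclusion}
Three is the largest number of factors for which orthogonal blocks can be imposed at a cost bounded independently of the block size. With four factors the cost grows polynomially in the block size, and for a fixed block size it grows exponentially in the number of factors. Neither new permutations nor extra coordinates remove this loss, although butterfly and Bene\v{s} architectures avoid it entirely.

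Two questions remain open. The first is the exact exponent: for fixed $b$, Theorem~\ref{thm:overhead} places $m^{-1}\log_b\omega(m,b)$ asymptotically between $1/12$ and $1/2$. The second concerns extra coordinates, which our upper bounds use. We do not know whether a bound depending only on $m$ and $b$ holds for factorizations of the same order $N$.

\appendix
\section{A Matching Orthogonal Factorization}\label{app:match}

We prove the upper bound in Theorem~\ref{thm:four}. Let $4\le d\le b\le2^d$, and put $h=\lfloor\log_2b\rfloor\in[2,d]$ and $k=\lceil d/h\rceil$. Then $k\le2d/h\le4d/\ln b$, and $k+2\le\lceil d/2\rceil+2\le b$.

\begin{lemma}\label{lem:S}
We have $\od_b(S)\le12\sqrt k$.
\end{lemma}

\begin{proof}
We use a linear combination of orthogonal matrices, as in \cite{CW}. Split $\{1,\dots,d\}$ into $k$ nonempty sets $I_1,\dots,I_k$ of size at most $h$. By \eqref{eq:rel}, each
\[
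A_j=|I_j|^{-1/2}\sum_{i\in I_j}\gamma_i
\]
is orthogonal. It is a layer of width $2^h\le b$, because it changes only the coordinates of $x$ that lie in $I_j$. We have $S=\sum_ja_jA_j$, where $a_j=\sqrt{|I_j|/d}$ and $\sum_ja_j\le\sqrt k$.

Take $s'$ from Lemma~\ref{lem:amp} for $a=\sqrt k$. Add the terms $A_{k+1}=I$ and $A_{k+2}=-I$, with equal nonnegative weights chosen so that $\sum_{j=1}^{k+2}a_j=1/s'$. Let $H'\in\mathrm O(k+2)$ have first column $(\sqrt{s'a_j})_j$. Then
\[
(I_n\otimes H')^\top\Bigl(\sum_{j=1}^{k+2}A_j\otimes e_je_j^\top\Bigr)(I_n\otimes H')
\]
is a product of three orthogonal layers of width $b$, and it contains $s'S$ as a submatrix. Now apply Lemma~\ref{lem:amp}.
\end{proof}

By Lemma~\ref{lem:S}, there are a selector $E'$ and a product $V$ of at most $12\sqrt k$ orthogonal layers of width $b$ and a permutation such that $E'^\top VE'=S$. Since $V$ and $S$ are orthogonal, $VE'=E'S$.

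Let $W$, $E$ and $s=d^{-1/2}\le1/2$ be as in \eqref{eq:Q}. We work on the direct sum of the spaces on which $W$ and $V$ act, and extend by zero rows the matrices
\[
G_0=E',\qquad G_1=E,\qquad G_2=WES .
\]
Each has orthonormal columns, $G_0^\top G_1=G_0^\top G_2=0$, and $G_1^\top G_2=sI$. Choose unit vectors $g_0,g_1,g_2\in\mathbb R^3$ with $g_0\perp g_1,g_2$ and $\langle g_1,g_2\rangle=s$. Then $g_j\otimes\xi\mapsto G_j\xi$ defines an isometric embedding of $\mathbb R^3\otimes\mathbb R^n$.

For $Y\in\mathrm O(3)$, let $\widehat Y$ act as $Y\otimes I_n$ on the image of this embedding and as the identity on its orthogonal complement. The map $Y\mapsto\widehat Y$ is a homomorphism. For a unit vector $g\in\mathbb R^3$, write $\mathcal R_g=I-2gg^\top$.

If $g=a_0g_0+a_1g_1$, then $\widehat{\mathcal R}_g=I-2GG^\top$ with $G=a_0E'+a_1E$, and this is a single layer of width two. Since $S^2=I$, we have
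\[
(W\oplus V)\,G=(a_0G_0+a_1G_2)\,S.
\]
Conjugation by $W\oplus V$ thus produces $\widehat{\mathcal R}_{a_0g_0+a_1g_2}$. The matrix $W$ takes two layers, so $W\oplus V$ takes at most $12\sqrt k$. We conclude that $\widehat{\mathcal R}_g$ takes at most $24\sqrt k+1$ layers whenever $g$ lies in $\operatorname{span}(g_0,g_1)$ or in $\operatorname{span}(g_0,g_2)$.

Next, let $g=a_1g_1+a_2g_2$ be a unit vector. By symmetry, assume $|a_1|\ge|a_2|$. As $s\le1/2$, we can define
\[
\zeta=\frac{a_1}{2(a_1+sa_2)}\in\Bigl[\frac13,1\Bigr],\qquad f=\sqrt{1-\zeta}\;g_0+\sqrt\zeta\;g_1,\qquad f'=\mathcal R_fg .
\]
The coefficient of $g_1$ in $f'$ is $a_1-2\zeta(a_1+sa_2)=0$, so $f'\in\operatorname{span}(g_0,g_2)$. Hence $\mathcal R_g=\mathcal R_f\mathcal R_{f'}\mathcal R_f$ is a product of three reflections of the kinds already treated.

Finally, let $M$ be the matrix of Lemma~\ref{lem:scal} for $\tau=1/\sqrt2$. Since $L'=WL(R\otimes I_n)$, formula \eqref{eq:plane} reads
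\[
Q_d=W\bigl(L(RM\otimes I_n)L^\top+I-LL^\top\bigr),\qquad L=\bigl[\,G_1,\ c^{-1}(G_2-sG_1)\,\bigr].
\]
The matrix $RM$ is a rotation. Therefore $Q_d\oplus I=(W\oplus I)\widehat Y$, where $Y$ is a rotation in the plane $\operatorname{span}(g_1,g_2)$. Such a rotation is a product of two reflections along vectors of that plane, and hence of six of the reflections above. It follows that
\[
\od_b(Q_d)\le2+6\bigl(24\sqrt k+1\bigr)\le152\sqrt k\le304\sqrt{d/\ln b}.
\]

\begin{thebibliography}{99}

\bibitem{AA} S.~Aaronson and A.~Ambainis, \emph{Quantum search of spatial regions}, Theory Comput., 1 (2005), pp.~47--79.

\bibitem{Ailon13} N.~Ailon, \emph{A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy}, Chic. J. Theoret. Comput. Sci., 2013.

\bibitem{Ailon26} N.~Ailon, \emph{A lower bound for small Fourier components in orthogonal computation}, arXiv:2612.26900, 2026.

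\bibitem{AR} A.~Aliev and M.~Rakhuba, \emph{Riemannian structure and optimization for a class of low-parametric orthogonal matrices}, arXiv:2609.27982, 2026.

\bibitem{BBJ} N.~Bao, A.~Bouland, and S.~P. Jordan, \emph{Grover search and the no-signaling principle}, Phys. Rev. Lett., 117 (2016), 120501.

\bibitem{BC} D.~W. Berry and A.~M. Childs, \emph{Black-box Hamiltonian simulation and unitary implementation}, Quantum Inf. Comput., 12 (2012), pp.~29--62.

\bibitem{BCCKS} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma, \emph{Exponential improvement in precision for simulating sparse Hamiltonians}, in Proc. STOC, 2014.

\bibitem{CW} A.~M. Childs and N.~Wiebe, \emph{Hamiltonian simulation using linear combinations of unitary operations}, Quantum Inf. Comput., 12 (2012), pp.~901--924.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

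\bibitem{Dao20} T.~Dao et al., \emph{Kaleidoscope: An efficient, learnable representation for all structured linear maps}, in Proc. ICLR, 2020.

\bibitem{Dao22} T.~Dao et al., \emph{Monarch: Expressive structured matrices for efficient and accurate training}, in Proc. ICML, 2022.

\bibitem{ELP} P.~Enflo, J.~Lindenstrauss, and G.~Pisier, \emph{On the ``three space problem''}, Math. Scand., 36 (1975), pp.~199--210.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, \emph{Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics}, in Proc. STOC, 2019.

\bibitem{GS} M.~Gorbunov, N.~Yudin, V.~Soboleva, A.~Alanov, A.~Naumov, and M.~Rakhuba, \emph{Group and shuffle: Efficient structured orthogonal parametrization}, in Proc. NeurIPS, 2024.

\bibitem{Huang} H.~Huang, \emph{Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture}, Ann. of Math. (2), 190 (2019), pp.~949--955.

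\bibitem{Liu24} W.~Liu et al., \emph{Parameter-efficient orthogonal finetuning via butterfly factorization}, in Proc. ICLR, 2024.

\bibitem{Paulsen} V.~I. Paulsen, \emph{Representations of function algebras, abstract operator spaces, and Banach space geometry}, J. Funct. Anal., 109 (1992), pp.~113--129.

\end{thebibliography}

\end{document}
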